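\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\xin}{x_{\mathrm{init}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

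\title{Solving high-dimensional Hamilton-Jacobi PDEs by iterative diffusion optimisation: global convergence with logarithmically many\\ changes of the forward control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural solvers for high-dimensional Hamilton-Jacobi equations are trained along a diffusion that is steered by the current approximation. We give a steering rule under which this loop converges geometrically from every admissible initialisation, up to an error proportional to the log-variance losses attained along the way. The rule relaxes the forward control at a rate that increases with physical time. The Hamiltonian may be nonconvex, the noise degenerate and the horizon arbitrary. All constants depend only on a time integral $\Lambda$ of Lipschitz constants, including that of the gradient of the solution. They do not depend on the dimension, the size of the costs or the rarity of the optimal trajectories. For empirical minimisation over a finite class $\cH$ of Lipschitz networks we obtain an oracle inequality with statistical error of order $\log|\cH|/N$, where $\cH$ only has to approximate the solution. For costs of order $d$, therefore, $e^{O(\Lambda)}\log d$ changes of the forward control suffice. We prove that $e^{\Omega(\Lambda)}\log d$ are necessary for every method, even with $e^{\sqrt d}$ trajectories per change, and that relaxation at a rate independent of physical time can fail for every choice of step sizes.
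\end{abstract}

\section{Introduction}

Viscous Hamilton-Jacobi equations describe optimally controlled diffusions, stochastic differential games and, after a logarithmic transformation, probabilities of rare events. In high dimensions an approximate solution cannot be tested on the whole state space. Following \cite{EHJ}, one instead fits a neural network along the trajectories of a diffusion
\begin{equation}\label{eq:SDE}
\dd X^v_t=(b+\sigma v)(X^v_t,t)\,\dd t+\sigma(X^v_t,t)\,\dd W_t,\qquad X^v_0=\xin .
\end{equation}
Much depends on the \emph{forward control} $v$. In a system of $d$ particles the costs are typically of order $d$ and the optimal force is of order $\sqrt d$. The optimally controlled process then lives on a set that the uncontrolled one reaches with exponentially small probability. The trajectories that matter can thus be simulated only once the solution is known.

N\"usken and Richter \cite{NR} gave the name \emph{iterative diffusion optimisation} (IDO) to methods that deal with this circularity by alternating between simulation and training. We consider loops of the following form:
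\begin{enumerate}
\item Draw a batch of trajectories from \eqref{eq:SDE}.
\item Fit an approximate solution on this batch.
\item Use the fit to change $v$, and return to the first step.
\end{enumerate}
For the second step, \cite{NR} introduced the \emph{log-variance loss}. It vanishes at the solution whatever $v$ is, and it contains no exponential weights. Its estimator was shown there to be stable at the solution and for products of independent systems. The outlook of \cite{NR} asks for better rules in the third step, and for an analysis of interacting systems and of controls far from the optimum. Behind both requests lies the question whether the loop converges in high dimensions, and how often it must be run.

The obstacle is that a fit is informative only near the trajectories on which it was made. After a substantial change of $v$, the new path measure is almost singular with respect to the old one. Transferring the error by a likelihood ratio costs a factor exponential in $d$.

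We show that the obstacle disappears if $v$ is changed quickly at late times and slowly at early times. Let $Z$ be the fitted gradient, $v[Z]$ the control it suggests, $\cL_v(Z)$ its log-variance loss, and $\cE(v)$ the mean square error of $v$ along its own trajectories. For an explicit increasing function $w$ with $w(T)=1$ we prove
\begin{equation}\label{eq:intro}
\cE\big((1-w)\,v+w\,v[Z]\big)\;\le\;\big(1-\tfrac12e^{-2\Lambda}\big)\,\cE(v)+8\,\cL_v(Z).
\end{equation}
Here $\Lambda$ is a time integral of Lipschitz constants, and neither $v$ nor $Z$ has to be close to the solution.

\subsection{Our contributions and overview}

\begin{enumerate}
\item We prove \eqref{eq:intro} for shift-invariant semilinear equations with possibly nonconvex Hamiltonians (Theorem \ref{thm:main}). No product structure, monotonicity, short horizon or bound on density ratios is assumed.
\item We show that the dependence of $w$ on time is needed. The undamped update can cycle while the losses are arbitrarily small, and for a two-dimensional game every schedule of time-independent damping fails (Proposition \ref{prop:fail}).
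\item We derive an oracle inequality for the whole loop with finite batches (Theorem \ref{thm:finite}). The dimension enters only through the size of the network class and the initial error, which is forgotten geometrically fast.
\item We prove that the number of rounds, $e^{O(\Lambda)}\log d$, is optimal up to the constant in the exponent, among all methods that access the terminal cost by subexponentially many evaluations of the kind specified in Theorem \ref{thm:lower}.
\end{enumerate}

Section \ref{sec:setting} contains the setting and a discussion of earlier work. Sections \ref{sec:infinite} and \ref{sec:finite} treat infinite and finite batches, Section \ref{sec:lower} gives the lower bound, and Section \ref{sec:outlook} states the limitations. The proof of \eqref{eq:intro} is in the main text; the other proofs are in the appendix.

\section{Hamilton-Jacobi PDEs, forward controls and the log-variance loss}\label{sec:setting}

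Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $(\mathcal F_t)$, and let $\mathcal A=\frac12\operatorname{Tr}(\sigma\sigma^\top\nabla^2)+b\cdot\nabla$. We study
\begin{equation}\label{eq:PDE}
(\partial_t+\mathcal A)V+h(x,t,\sigma^\top\nabla V)=0\quad\text{on }\R^d\times[0,T),\qquad V(\cdot,T)=g .
\end{equation}
Fix a continuous function $K:[0,T]\to[0,\infty)$ and a function $L:[0,T]\to(0,\infty)$ such that $1/L$ is $1$-Lipschitz. Constant functions are allowed. A vector field $p$ on $\R^d\times[0,T]$ is called \emph{$L$-Lipschitz} if it is continuous and $|p(x,t)-p(y,t)|\le L(t)|x-y|$, with Euclidean norms. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

\begin{assumption}[Coefficients]\label{ass:1}
The coefficients $b$ and $\sigma$ are continuous, and locally Lipschitz in $x$ uniformly in $t$. The drift $b$ has polynomial growth and $\|\sigma\|_{\mathrm{op}}\le1$. The functions $h$ and $\nabla_zh$ are continuous, and
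\[
|\nabla_zh(x,t,z)-\nabla_zh(x',t,z')|\le L(t)|x-x'|+|z-z'| .
\]
\end{assumption}

\begin{assumption}[Solution]\label{ass:2}
Equation \eqref{eq:PDE} has a solution $V\in C^{2,1}(\R^d\times[0,T))\cap C(\R^d\times[0,T])$ for which $Z^*=\sigma^\top\nabla V$ extends to an $L$-Lipschitz field on $\R^d\times[0,T]$.
\end{assumption}

Both assumptions are in force throughout. The two constants equal to one in Assumption \ref{ass:1} are normalisations, reached by rescaling $x$ and $V$. Nothing is assumed about the size of $g$, $h$ or $Z^*$.

\subsection{Admissible fields, loss and error}

An approximation $Z$ of $Z^*$ suggests the forward control
\[
v[Z](x,t)=\nabla_zh(x,t,Z(x,t)).
\]
We put $v^*=v[Z^*]$. If $Z$ is $L$-Lipschitz, then $v[Z]$ is $2L$-Lipschitz.

\begin{definition}[Admissible fields]
The set $\cU$ consists of the $2L$-Lipschitz fields $v$ that satisfy, for all $x,y,t$,
\begin{equation}\label{eq:mono}
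(x-y)\cdot\big((b+\sigma v)(x,t)-(b+\sigma v)(y,t)\big)+\tfrac12\|\sigma(x,t)-\sigma(y,t)\|_{\mathrm F}^2\le K(t)|x-y|^2 .
\end{equation}
The set $\cG$ consists of the $L$-Lipschitz fields $Z$ with $v[Z]\in\cU$.
\end{definition}

Condition \eqref{eq:mono} imposes no sign or smallness. If $\sigma$ does not depend on $x$ and $b$ has one-sided Lipschitz constant $K_b\ge0$, it holds automatically with $K=K_b+2L$. For $v\in\cU$, equation \eqref{eq:SDE} has a unique strong solution with moments of all orders. We denote its law by $\PP^v$.

\begin{definition}[Loss and errors]
For $v\in\cU$ and $Z\in\cG$ let
\[
Y_T^{Z,v}=\int_0^T\big(v\cdot Z-h(\cdot,\cdot,Z)\big)(X_t^v,t)\,\dd t+\int_0^TZ(X^v_t,t)\cdot\dd W_t .
\]
The \emph{log-variance loss} of \cite{NR} is $\cL_v(Z)=\Var\big(Y_T^{Z,v}-g(X_T^v)\big)$. Its estimator $\widehat\cL_v(Z)$ is the unbiased sample variance over $N\ge2$ independent trajectories. The errors of $v$ and $Z$ are
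\[
\cE(v)=\E\int_0^T|v-v^*|^2(X_t^v,t)\,\dd t,\qquad \cD_v(Z)=\E\int_0^T|Z-Z^*|^2(X_t^v,t)\,\dd t .
\]
\end{definition}

Our results are expressed in terms of
\begin{equation}\label{eq:w}
\Lambda=\int_0^T(K+16L)\,\dd t,\qquad \rho=\tfrac12e^{-2\Lambda},\qquad w(t)=\exp\Big(-2\int_t^T(K+16L)\,\dd s\Big)\in[2\rho,1].
\end{equation}

\begin{example}[Optimal control and rare events]\label{ex:control}
The main setting of \cite{NR} has elliptic $\sigma$ and $h=f(x,t)-\frac12|z|^2$. Then $v[Z]=-Z$, the field $v^*$ is the optimal control, and $\PP^{v^*}$ is the measure $\mathbb Q$ with density $e^{-\mathcal W}/\mathcal Z$ relative to $\PP^0$. Here $\mathcal W=\int_0^Tf\,\dd t+g(X_T)$ and $\mathcal Z=e^{-V(\xin,0)}$. Girsanov's theorem gives
\[
\KL(\PP^v|\mathbb Q)=\tfrac12\cE(v),\qquad
\E_{\PP^v}\Big|\log\Big(\frac{e^{-\mathcal W}}{\mathcal Z}\frac{\dd\PP^0}{\dd\PP^v}\Big)\Big|\le\sqrt{\cE(v)}+\tfrac12\cE(v).
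\]
When $\cE(v)$ is small, a single importance weight therefore estimates $\mathcal Z$ to small relative error with high probability, however small $\mathcal Z$ is.
\end{example}

\begin{example}[Diffusion samplers]\label{ex:sampler}
Let $b=0$, $\sigma=I$, $h=-\frac12|z|^2$, $T=1$ and $\xin=0$. Then $X^{v^*}_1$ has law $\pi\propto e^{-g(x)-|x|^2/2}$. If $g\ge0$ is convex and $\nabla g$ is $\kappa$-Lipschitz, we may take $L(t)=(\kappa^{-1}+1-t)^{-1}$ and $K=2L$, by Lemma \ref{lem:hessian}. Hence $\Lambda=18\log(1+\kappa)$, and $1/\rho$ is polynomial in $\kappa$.
\end{example}

\begin{example}[Games and small noise]\label{ex:games}
Let $b=0$ and $\sigma=I$. Let $g$ and $h$ be smooth and periodic in $x$, with Hessians in $x$ and $(x,z)$, respectively, of operator norm at most one. This allows interacting lattice systems with costs of order $d$ and the indefinite Hamiltonians of zero-sum games. Differentiating \eqref{eq:PDE} twice, the maximum principle gives $\|\nabla^2V(\cdot,t)\|_{\mathrm{op}}\le y(T-t)$, where $y'=(1+y)^2$ and $y(0)=1$. So $L\equiv3$ works in every dimension for $T\le1/4$. Our results continue to apply on any longer horizon on which the Hessian stays bounded.

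If $U$ solves $\partial_tU+\frac\epsilon2\Delta U+H(x,t,\nabla U)=0$, then $V(x,t)=U(\sqrt\epsilon x,t)/\epsilon$ solves \eqref{eq:PDE} with $h=H(\sqrt\epsilon x,t,\sqrt\epsilon z)/\epsilon$. This scaling preserves all Hessians. Hence $\Lambda$ is independent of the noise level as long as $\nabla^2U$ is bounded uniformly in $\epsilon$.
\end{example}

\subsection{Algorithms and previous work}

The deep BSDE method \cite{EHJ} uses a fixed forward process. Feeding the current approximation back into the drift was proposed in \cite{HKNR} and developed in \cite{NR}. It is now common in diffusion-based sampling \cite{RB}. Outer loops that alternate fitting and resampling are used in \cite{TT} and in the trust region method of \cite{TR}. The latter bounds the KL divergence between successive path measures, and its exact iterates form a geometric annealing path. Our updates obey no such bound.

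For coupled forward-backward SDEs, the Markovian iteration of \cite{BZ} and the a posteriori estimate of \cite{HL} require weak coupling or monotonicity; see \cite{HO} for an extension of the former to drifts that depend on $Z$. Failures of the deep BSDE method beyond such conditions are documented in \cite{AAO}, where training with several forward drifts is found to help experimentally. Policy iteration \cite{KSS}, policy gradient methods \cite{RSZ} and Newton's method for possibly nonconvex Hamiltonians \cite{Newton} have been analysed as iterations on functions over the whole state space. Our difficulty is that each fit is accurate only under the current sampling law. On the statistical side, Mou \cite{Mou} proves oracle inequalities for the quadratic Hamiltonian, using uncontrolled trajectories and bounded rewards. We know of no earlier global convergence theorem for the loop above whose constants stay bounded for costs of order $d$.

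Several ingredients are borrowed. Mixing old and new controls is the idea of conservative policy iteration \cite{KL}. Exponentially weighted norms are standard for BSDEs \cite{EPQ}. The closest precedent for our rule is the continuation scheme of \cite{CCD}. It reaches arbitrary horizons under a Lipschitz decoupling field by nested Picard iterations, solving late intervals many times for each update of an early one. What we add is that a single weight can serve as both norm and step size, and that it then controls the fitting error and the change of sampling law together.

\section{Convergence in the limit of infinite batch size}\label{sec:infinite}

\begin{algo}[IDO with time-graded relaxation]\label{alg}
Choose $v_0\in\cU$. For $n=0,1,\dots$, simulate a fresh batch from \eqref{eq:SDE} with $v=v_n$, find $Z_n\in\cG$ with small loss on this batch, and set
\begin{equation}\label{eq:update}
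v_{n+1}(x,t)=(1-w(t))\,v_n(x,t)+w(t)\,v[Z_n](x,t).
\end{equation}
\end{algo}

The forward control is thus a running average over past fits, with a long memory at early times. No derivative of $g$ or of the trajectories is needed. The following theorem applies however the fits are obtained.

\begin{theorem}[Global contraction]\label{thm:main}
Let $v\in\cU$, $Z\in\cG$ and $v^+=(1-w)v+w\,v[Z]$. Then $v^+\in\cU$ and
\begin{align}
\cE(v^+)&\le(1-\rho)\,\cE(v)+8\,\cL_v(Z),\label{eq:contract}\\
\cD_v(Z)&\le3e^{2\Lambda}\big(\cE(v)+\cL_v(Z)\big),\label{eq:D}\\
\big|V(\xin,0)-\E[g(X_T^v)-Y_T^{Z,v}]\big|&\le\tfrac12\cE(v)+\cD_v(Z).\label{eq:value}
\end{align}
In particular, if $\cL_{v_j}(Z_j)\le\varepsilon$ for all $j<n$ in Algorithm \ref{alg}, then
\begin{equation}\label{eq:iterate}
\cE(v_n)\le e^{-\rho n}\,\cE(v_0)+8\varepsilon/\rho .
\end{equation}
\end{theorem}

The proof uses a bound of Clark-Ocone type for additive functionals. Appendix \ref{app:3} proves it without differentiability assumptions, so that ReLU networks are covered. Write $\Gamma(t,s)=\exp(\int_t^sK)$.

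\begin{lemma}\label{lem:mart}
Let $v\in\cU$ and $X=X^v$. Let $B$ and $m\ge0$ be continuous functions on $\R^d\times[0,T]$, with $m$ Lipschitz in $x$ uniformly in $t$. Suppose that, for some $C_0$,
\begin{equation}\label{eq:slope}
|B(x,t)-B(y,t)|\le m(x,t)|x-y|+C_0|x-y|^2 .
\end{equation}
Then $\int_0^TB(X_t,t)\,\dd t=\E\int_0^TB(X_t,t)\,\dd t+\int_0^T\zeta_t\cdot\dd W_t$, where for almost every $t$, almost surely,
\begin{equation}\label{eq:zeta}
|\zeta_t|\le\int_t^T\Gamma(t,s)\,\E\big[m(X_s,s)^2\,\big|\,\mathcal F_t\big]^{1/2}\,\dd s .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
At each time the conditions defining $\cU$ are convex in $v$, so $v^+\in\cU$. Put $X=X^v$, $a=v-v^*$, $\delta=Z-Z^*$, and
\[
A(t)=\|a(X_t,t)\|_2,\qquad D(t)=\|\delta(X_t,t)\|_2,\qquad \|\phi\|_w^2=\int_0^Tw\,\phi^2\,\dd t .
\]
The functions $A$ and $D$ are bounded. Fields under an integral are evaluated at $(X_t,t)$.

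\emph{Step 1: the residual.} By It\^o's formula and \eqref{eq:PDE},
\begin{equation}\label{eq:residual}
Y_T^{Z,v}-g(X_T)=-V(\xin,0)+\int_0^T\delta\cdot\dd W_t+\int_0^TB\,\dd t,
\end{equation}
where
\[
B=v\cdot\delta-h(\cdot,\cdot,Z)+h(\cdot,\cdot,Z^*)=\delta\cdot c,\qquad c=v-\int_0^1v\big[(1-s)Z^*+sZ\big]\,\dd s .
\]
The field $\delta$ is $2L$-Lipschitz, the field $c$ is $4L$-Lipschitz, and $|c|\le|a|+\frac12|\delta|$. Thus $|B|\le\frac12|a|^2+|\delta|^2$, which gives \eqref{eq:value}. Since $4L|\delta|+2L|c|\le L(2|a|+5|\delta|)$, the function $B$ satisfies \eqref{eq:slope} with
\begin{equation}\label{eq:m}
m=L\,(2|a|+5|\delta|).
\end{equation}
Let $\zeta$ be given by Lemma \ref{lem:mart} and put $F(t)=\|\delta(X_t,t)+\zeta_t\|_2$. It\^o's isometry gives $\cL_v(Z)=\int_0^TF^2\,\dd t$. Minkowski's inequality gives, for almost every $t$,
\begin{equation}\label{eq:back}
D(t)\le F(t)+\int_t^T\Gamma(t,s)L(s)\,(2A+5D)(s)\,\dd s .
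\end{equation}
So the error of the fit at time $t$ is affected by the error of $v$ at later times only.

\emph{Step 2: a kernel bound.} Because $1/L$ is $1$-Lipschitz, $|(\log L)'|\le L$ almost everywhere. Hence, for $t\le s$,
\[
q(t,s):=\max\{L(t),L(s)\}\,e^{-16\int_t^sL}\le\min\{L(t),L(s)\}\,e^{-15\int_t^sL}.
\]
Both $\int_t^Tq(t,s)\,\dd s$ and $\int_0^sq(t,s)\,\dd t$ are therefore at most $1/15$. By Schur's test, the operator $\mathsf T\phi(t)=\int_t^Tq(t,s)\phi(s)\,\dd s$ and its adjoint $\mathsf T^*$ have norm at most $1/15$ on $L^2(0,T)$. The weight \eqref{eq:w} satisfies
\begin{equation}\label{eq:cancel}
\Gamma(t,s)\sqrt{w(t)/w(s)}=e^{-16\int_t^sL},\qquad t\le s .
\end{equation}
Multiplying \eqref{eq:back} by $\sqrt{w(t)}$, we get $\sqrt wD\le\sqrt wF+\mathsf T\big(\sqrt w(2A+5D)\big)$. Taking norms and rearranging,
\begin{equation}\label{eq:Dw}
\|D\|_w\le\tfrac32\|F\|_w+\tfrac15\|A\|_w .
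\end{equation}
Since $e^{-2\Lambda}\le w\le1$, this proves \eqref{eq:D}.

\emph{Step 3: the change of sampling law.} Drive $X^+=X^{v^+}$ by the same Brownian motion as $X$, and let $\Delta(t)=\|X_t^+-X_t\|_2$. We have $|v[Z]-v^*|\le|\delta|$, and so $|v^+-v|\le w(|a|+|\delta|)$. It\^o's formula and \eqref{eq:mono} for $v^+$ give
\[
(\Delta^2)'\le2K\Delta^2+2\Delta\,w\,(A+D),\qquad\text{whence}\qquad
\Delta(t)\le\int_0^t\Gamma(s,t)\,w(s)\,(A+D)(s)\,\dd s .
\]
So the sampling law at time $t$ is moved only by the smaller steps taken at earlier times. Put $G=4L\Delta/w$. By \eqref{eq:cancel}, $\sqrt wG\le4\,\mathsf T^*\big(\sqrt w(A+D)\big)$, and hence
\begin{equation}\label{eq:Gw}
\|G\|_w\le\tfrac4{15}\big(\|A\|_w+\|D\|_w\big).
\end{equation}

\emph{Step 4: contraction.} The field $v^+-v^*=(1-w)a+w(v[Z]-v^*)$ is $4L$-Lipschitz. Therefore
\[
\|(v^+-v^*)(X_t^+,t)\|_2\le(1-w)A+wD+4L\Delta=(1-w)A+w(D+G).
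\]
We square, use convexity and integrate in time to obtain
\[
\cE(v^+)\le\cE(v)-\|A\|_w^2+\|D+G\|_w^2 .
\]
By \eqref{eq:Dw} and \eqref{eq:Gw}, $\|D+G\|_w\le1.9\,\|F\|_w+0.52\,\|A\|_w$. As $1.9^2/8+2\cdot0.52^2<1$, the Cauchy-Schwarz inequality yields $\|D+G\|_w^2\le8\|F\|_w^2+\frac12\|A\|_w^2$. Finally, $\|F\|_w^2\le\cL_v(Z)$ and $\frac12\|A\|_w^2\ge\rho\,\cE(v)$. This proves \eqref{eq:contract}, and \eqref{eq:iterate} follows by iteration.
\end{proof}

\begin{remark}[Other losses]
Any loss that dominates $\cL_v$ inherits \eqref{eq:iterate}. One example is the deep BSDE loss $\E(y_0+Y_T^{Z,v}-g(X_T^v))^2$. Another arises when $Z=\sigma^\top\nabla\widehat V\in\cG$ for a smooth $\widehat V$ with residual $\mathrm{Res}$ in \eqref{eq:PDE}. In that case It\^o's formula gives
\[
\cL_v(Z)\le2\,\E|\widehat V(X_T^v,T)-g(X_T^v)|^2+2T\,\E\int_0^T\mathrm{Res}^2(X_t^v,t)\,\dd t .
\]
So \eqref{eq:update} is also a convergent rule for placing the collocation points of a physics-informed network.
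\end{remark}

We next show that no estimate of the form \eqref{eq:iterate} holds if $w$ is replaced by a number. In both examples below, $b=0$, $\sigma=I$, $T=1$, $\xin=0$ and $K=2L$.

\begin{proposition}[Failure of time-independent rules]\label{prop:fail}
\leavevmode
\begin{enumerate}
\item Let $d=1$, $h=-\frac12z^2$ and $L\equiv2$. For every $\nu>0$ there are a convex $g$ satisfying Assumption \ref{ass:2} and sequences $v_n\in\cU$, $Z_n\in\cG$ with $v_{n+1}=v[Z_n]$ such that, for all $n$,
\[
\cL_{v_n}(Z_n)\le2e^{-\nu^2/8},\qquad\cE(v_n)\ge\nu^2-2 .
\]
\item Let $d=2$, $h=\frac12(z_1^2-z_2^2)$, $g=x_1^2+2x_1x_2-x_2^2$ and $L\equiv4$. Then Assumption \ref{ass:2} holds. For every constant field $v_0$ and all step sizes $\eta_n\in[0,1]$, there are $Z_n\in\cG$ such that the iterates $v_{n+1}=(1-\eta_n)v_n+\eta_nv[Z_n]$ satisfy, for all $n$,
\[
\cL_{v_n}(Z_n)=8,\qquad\cE(v_n)\ge\frac{|v_0|^2}{12}\prod_{j<n}(1+\eta_j)^2 .
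\]
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix \ref{app:3}.
\end{proof}

The first rule is the choice $v=u$ of \cite{NR}, applied after a complete fit. The proposition makes no claim about the variant in \cite{NR} that takes one small gradient step per batch.

\section{Finite sample properties}\label{sec:finite}

In this section $C$ denotes constants that depend only on $\Lambda$. Robustness under tensorisation was derived in \cite{NR} from the fourth moment of a sum of independent terms. The following estimate takes its place for interacting systems and arbitrary forward controls.

\begin{proposition}[Robustness beyond products]\label{prop:moments}
Let $v\in\cU$ and $Z\in\cG$. Put $\cD=\cD_v(Z)$ and $S=\cE(v)+\cD$, and let $R$ be the residual $Y_T^{Z,v}-g(X_T^v)$ minus its mean. Then
\[
\E R^4\le C(S+S^2),\qquad\cL_v(Z)\le2\cD+C\sqrt{(\cD+\cD^2)(S+S^2)} .
\]
\end{proposition}

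Now let $\cH\subset\cG$ be finite. For instance, $\cH$ may consist of the admissible networks of a given architecture with $p$ weights of $q$ bits each, so that $\log|\cH|\le pq$. We run Algorithm \ref{alg} with batch size $N$ and any choice of $Z_n\in\cH$ such that
\begin{equation}\label{eq:ERM}
\widehat\cL_{v_n}(Z_n)\le\min_{Z\in\cH}\widehat\cL_{v_n}(Z)+\gamma ,
\end{equation}
where $\gamma\ge0$ is the optimisation error. The approximation error is any $\alpha\ge0$ with $\min_{Z\in\cH}\cD_v(Z)\le\alpha^2$ for every $v$ that the algorithm can produce. One possible choice is $\alpha^2=\min_{Z\in\cH}\int_0^T\sup_x|Z-Z^*|^2\,\dd t$.

\begin{theorem}[Oracle inequality]\label{thm:finite}
There is $C=C(\Lambda)$ with the following property. Let $n\ge1$, $0<\beta\le1/e$ and $\ell=\log(n|\cH|/\beta)$. If $\alpha\le1/C$ and $N\ge C\ell$, then there is an event $\Omega_n$ of probability at least $1-\beta$ such that
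\begin{equation}\label{eq:oracle}
\E\big[\cE(v_n)\,\mathbf 1_{\Omega_n}\big]\le e^{-\rho n/2}\,\cE(v_0)+C\Big(\alpha^2+\gamma+\frac\ell N\Big).
\end{equation}
In particular, for $\beta=1/20$, the error $\cE(v_n)$ is at most $20$ times the right-hand side with probability at least $0.9$.
\end{theorem}

\begin{proof}
Both results are proved in Appendix \ref{app:4}.
\end{proof}

\begin{remark}[Complexity]
If $\alpha^2+\gamma\le\varepsilon$ and $\varepsilon$ is small, an error of order $\varepsilon$ is reached after
\[
n=\big\lceil4e^{2\Lambda}\log(2+\cE(v_0)/\varepsilon)\big\rceil\quad\text{rounds of}\quad N=O(\ell/\varepsilon)\quad\text{trajectories.}
\]
The rate $\log|\cH|/N$ is the usual one for regression on samples from the target law, which are not available here. The batch size depends on the initial error only through $\log n$. In Example \ref{ex:control} with $f,g\ge0$ and $v_0=0$, we have $\cE(v_0)\le2\,\E_{\PP^0}\mathcal W$. Costs of order $d/\epsilon$, for which $\mathcal Z$ can be as small as $e^{-cd/\epsilon}$, thus require $O(\log(d/\epsilon))$ rounds at fixed $\Lambda$ and accuracy. The class $\cH$ need not be convex, and it need not represent the solution of any intermediate problem.
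\end{remark}

\section{A lower bound on the number of forward controls}\label{sec:lower}

A \emph{method with $n$ rounds of size $M$} acts as follows. In each round it chooses at most $M$ points, using earlier answers and its own randomness, and receives the values of $g$ and $\nabla g$ at these points. It then returns a control $u$, which can be simulated without further access to $g$. The method may know all other coefficients and a finite family containing $g$, and its computations are unrestricted.

An IDO scheme that uses $n$ successive forward controls, with at most $M$ trajectories each, is such a method. The number of gradient steps between two changes is irrelevant, because all batches for one forward control can be drawn in advance.

\begin{theorem}[Logarithmically many rounds are necessary and sufficient]\label{thm:lower}
Consider Example \ref{ex:sampler} with $\kappa\ge2000$, so that $e^{\Lambda}=(1+\kappa)^{18}$. For every $d\ge d_0(\kappa)$ there is a family of at most $2^d$ convex costs $g_\theta\ge0$ with $\kappa$-Lipschitz gradients such that the following holds.
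\begin{enumerate}
\item Run Algorithm \ref{alg} with $v_0=0$, $\cH=\{Z_\theta^*\}$ and $\gamma=0$, for $n=\lceil8(1+\kappa)^{36}\log d\rceil$ rounds of size $N=\lceil C(\kappa)d\rceil$. For every $\theta$, with probability at least $0.9$, we have $\cE(v_n)\le0.01$.
\item For every method with at most $\frac1{400}\sqrt\kappa\log d$ rounds of size $e^{\sqrt d}$, there is a $\theta$ such that, with probability at least $0.9$, the law of $X_1^u$ has total variation distance at least $0.9$ from $\pi_\theta$. In that case $\cE(u)\ge3$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:5}.
\end{proof}

In particular, any method with a fixed forward process needs more than $e^{\sqrt d}$ trajectories on this family, whatever its loss and architecture. Algorithm \ref{alg} needs $O(d\log d)$ for fixed $\kappa$.

The construction adapts the hidden chains of parallel convex optimisation \cite{Nem}, with links that are flat near zero as in \cite{WS}. Related chains with a radial cutoff were used in \cite{ZWS} to bound the adaptivity of unconstrained log-concave sampling at exponentially small accuracy. Here the accuracy is constant, and the factor $\log d$ comes from the distance between the uncontrolled and the optimal process.

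\section{Conclusion and outlook}\label{sec:outlook}

With time-graded relaxation, solving a shift-invariant Hamilton-Jacobi equation along its optimal trajectories reduces to a short sequence of fitting problems, each posed under a known law. For costs of order $d$, the worst-case length of this sequence is $e^{\Theta(\Lambda)}\log d$ in the sense of Theorem \ref{thm:lower}.

The results have the following limits. The approximation and optimisation errors appear in \eqref{eq:oracle} as inputs: we prove neither that small networks approximate $Z^*$ nor that gradient descent achieves \eqref{eq:ERM}. The Lipschitz bound must be known and imposed on the networks, and time is not discretised. The exponents in \eqref{eq:w} have not been optimised. Finally, strong metastability makes $\Lambda$ large. Theorem \ref{thm:lower} shows that exponential dependence on $\Lambda$ cannot be removed under our assumptions, so better bounds in that regime will have to use further structure.

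\appendix
\section{Appendix}

\subsection{Proofs for Sections \ref{sec:setting} and \ref{sec:infinite}}\label{app:3}

The first lemma is well known; we include its short proof.

\begin{lemma}\label{lem:hessian}
In Example \ref{ex:sampler}, Assumption \ref{ass:2} holds, and $0\le\nabla^2V(\cdot,t)\le(\kappa^{-1}+1-t)^{-1}I$ for $t<1$.
\end{lemma}

\begin{proof}
Put $s=1-t$. The function $V(x,t)=-\log\E e^{-g(x+W_s)}$ solves \eqref{eq:PDE}. By dominated convergence, $V$ and $\nabla V$ are continuous up to $t=1$. Differentiation gives $\nabla^2V=s^{-1}I-s^{-2}\operatorname{Cov}(\mu)$, where $\mu(\dd y)\propto e^{-g(y)-|y-x|^2/(2s)}\dd y$. The Hessian of the potential of $\mu$ lies between $s^{-1}I$ and $(\kappa+s^{-1})I$. The Cram\'er-Rao and Brascamp-Lieb \cite{BL} inequalities therefore give $(\kappa+s^{-1})^{-1}I\le\operatorname{Cov}(\mu)\le sI$, which is the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mart}]
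Constants in this proof may depend on all the data; they disappear in the limit. Let $X^{x,t}$ be the solution started from $x$ at time $t$. By \eqref{eq:mono}, $\|X_s^{x,t}-X_s^{y,t}\|_2\le\Gamma(t,s)|x-y|$. Define
\[
\varphi(x,t)=\E\int_t^TB(X_s^{x,t},s)\,\dd s,\qquad\psi(x,t)=\int_t^T\Gamma(t,s)\,\|m(X_s^{x,t},s)\|_2\,\dd s .
\]
Uniformly in $t$, the function $\psi$ is Lipschitz in $x$ and grows at most linearly. By \eqref{eq:slope} and the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:phi}
|\varphi(x,t)-\varphi(y,t)|\le\psi(x,t)|x-y|+C|x-y|^2 .
\end{equation}
By the Markov property, the right-hand side of \eqref{eq:zeta} equals $\psi(X_t,t)$, and $M_t=\int_0^tB(X_s,s)\,\dd s+\varphi(X_t,t)$ is a square integrable martingale. Write $M_t=M_0+\int_0^t\zeta_s\cdot\dd W_s$.

Fix $t<T$, let $\eta\downarrow0$, and put $\widetilde X=X_t+\sigma(X_t,t)(W_{t+\eta}-W_t)$. The drift has polynomial growth and $\sigma$ is bounded and continuous, so $\|X_{t+\eta}-\widetilde X\|_4=o(\sqrt\eta)$. By \eqref{eq:phi},
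\[
M_{t+\eta}-M_t=\varphi(\widetilde X,t+\eta)-\varphi(X_t,t)+o(\sqrt\eta),
\]
where remainders are measured in $L^2$. Given $\mathcal F_t$, we apply the Gaussian Poincar\'e inequality in the variable $W_{t+\eta}-W_t$. Using \eqref{eq:phi} and $\|\sigma\|_{\mathrm{op}}\le1$, we obtain
\begin{align*}
\E\Big[\frac1\eta\int_t^{t+\eta}|\zeta_s|^2\dd s\,\Big|\,\mathcal F_t\Big]^{1/2}
&=\eta^{-1/2}\Var(M_{t+\eta}-M_t\,|\,\mathcal F_t)^{1/2}
\le\E\big[\psi(\widetilde X,t+\eta)^2\,\big|\,\mathcal F_t\big]^{1/2}+o(1)\\
&\le\E\big[\psi(X_{t+\eta},t+\eta)^2\,\big|\,\mathcal F_t\big]^{1/2}+o(1)
\le\psi(X_t,t)+o(1).
\end{align*}
The last step uses the conditional Minkowski inequality, the tower property and $\Gamma(t+\eta,s)\le\Gamma(t,s)$. By Lebesgue's differentiation theorem for the $L^1$-valued map $s\mapsto|\zeta_s|^2$, the left-hand side tends to $|\zeta_t|$ in $L^2$ for almost every $t$.
\end{proof}

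\begin{proof}[Proof of Proposition \ref{prop:fail}]
1.) Let $g(x)=x^2$ for $|x|\le\nu/2$, and $g(x)=\nu|x|-\nu^2/4$ otherwise. Lemma \ref{lem:hessian} applies with $\kappa=2$. Take the constant fields $Z_n=v_n=(-1)^n\nu$, so that $v[Z_n]=v_{n+1}$. By symmetry it suffices to treat even $n$. Then $X_1=\nu+W_1$, and $Y_1$ is a constant plus $\nu W_1$. Since $0\le g(x)-(\nu x-\nu^2/4)\le(\nu/2-x)_+^2$,
\[
\cL_{v_n}(Z_n)\le\E(-W_1-\nu/2)_+^4\le\tfrac32e^{-\nu^2/8}.
\]
It\^o's formula gives $\frac12\cE(v_n)=\frac12\nu^2+\E g(X_1)-V(0,0)$. Jensen's inequality gives $V(0,0)\le\E g(W_1)\le1$. Hence $\cE(v_n)\ge\nu^2-2$.

2.) Write $h=\frac12z^\top Jz$ and $g=\frac12x^\top Qx$, where
\[
J=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad Q=\begin{pmatrix}2&2\\2&-2\end{pmatrix}.
\]
On $\R^2=\mathbb C$, the matrix $JQ$ is multiplication by $2-2i$. Equation \eqref{eq:PDE} has a quadratic solution with $Z^*(x,t)=P(t)x$, where $P'+PJP=0$ and $P(1)=Q$. Explicitly, $P(t)=Q(I-(1-t)JQ)^{-1}$. Since $\|Q\|_{\mathrm{op}}=2\sqrt2$ and $|1-s(2-2i)|^2=1-4s+8s^2\ge\frac12$ for real $s$, we have $\|P(t)\|_{\mathrm{op}}\le4$.

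For constant $v_n$ take the constant field $Z_n=Qv_n$. The residual is a constant minus $\frac12W_1^\top QW_1$, so its variance is $\frac12\|Q\|_{\mathrm F}^2=8$. The next iterate is the constant $(1+\eta_n-2i\eta_n)v_n$, whose modulus is at least $(1+\eta_n)|v_n|$. Finally, Jensen's inequality gives
\[
\cE(v_n)\ge\int_0^1|v_n-tJP(t)v_n|^2\,\dd t\ge|v_n|^2\int_0^{1/4}(1-4t)^2\,\dd t=\frac{|v_n|^2}{12}.\qedhere
\]
\end{proof}

\subsection{Proofs for Section \ref{sec:finite}}\label{app:4}

\begin{proof}[Proof of Proposition \ref{prop:moments}]
We keep the notation of the proof of Theorem \ref{thm:main}. Let $\bar L=\max L$. The bound $|(\log L)'|\le L$ gives $\bar L\le e^\Lambda L(t)$ for all $t$, so $T\bar L\le\Lambda e^\Lambda$. Also $\Gamma\le e^\Lambda$. In Lemma \ref{lem:mart} we therefore have $|\zeta_t|^2\le Te^{2\Lambda}\,\E[\int_0^Tm^2\,\dd s\,|\,\mathcal F_t]$. By Jensen's inequality,
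\begin{equation}\label{eq:zetamom}
\E\Big(\int_0^T|\zeta_t|^2\dd t\Big)^j\le(T^2e^{2\Lambda})^j\,\E\Big(\int_0^Tm^2\,\dd t\Big)^j,\qquad j=1,2 .
\end{equation}
For $p\in\{a,\delta\}$ put $I_p=\int_0^T|p|^2\,\dd t$. The function $|p|^2$ satisfies \eqref{eq:slope} with $m=8\bar L|p|$. So \eqref{eq:zetamom} with $j=1$ gives $\Var(I_p)\le C\,\E I_p$, and consequently
\begin{equation}\label{eq:I}
\E I_\delta^2\le C(\cD+\cD^2),\qquad\E(I_a+I_\delta)^2\le C(S+S^2).
\end{equation}
By \eqref{eq:residual}, $R=\int_0^T(\delta+\zeta)\cdot\dd W_t$, where $\zeta$ now belongs to $B=\delta\cdot c$ and $m$ is given by \eqref{eq:m}. The Burkholder-Davis-Gundy inequality and \eqref{eq:zetamom} with $j=2$ give $\E R^4\le C\,\E(I_a+I_\delta)^2$. This proves the first claim.

For the second, \eqref{eq:residual} gives $\cL_v(Z)\le2\cD+2\,\E(\int_0^TB\,\dd t)^2$. Moreover $(\int_0^TB\,\dd t)^2\le2I_\delta(I_a+I_\delta)$. We conclude by the Cauchy-Schwarz inequality and \eqref{eq:I}.
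\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Put $\tau=\rho/64$, which depends only on $\Lambda$. Condition on all rounds before round $j$, and write $v=v_j$.

\emph{A uniform lower bound on the empirical loss.} Fix $Z\in\cH$. The sample variance is the U-statistic with kernel $\xi=\frac12(R-R')^2\ge0$, where $R'$ is an independent copy of $R$. We have $\E\xi=\cL_v(Z)$ and $\E\xi^2\le2\,\E R^4$. Following Hoeffding \cite{Hoe}, write it as an average over permutations of means of $N'=\lfloor N/2\rfloor$ independent copies of $\xi$. Jensen's inequality and $e^{-x}\le1-x+x^2/2$ for $x\ge0$ give
\[
\E\exp\Big(sN'\big(\cL_v(Z)-\widehat\cL_v(Z)\big)\Big)\le\exp\big(\tfrac12s^2N'\,\E\xi^2\big),\qquad s\ge0 .
\]
Apply Chernoff's bound, Proposition \ref{prop:moments} and a union bound. On an event $G_j$ of conditional probability at least $1-\beta/n$, every $Z\in\cH$ satisfies
\[
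\cL_v(Z)\le\widehat\cL_v(Z)+C\sqrt{(S+S^2)\,\ell/N},\qquad S=\cE(v)+\cD_v(Z).
\]
By \eqref{eq:D}, $S\le4e^{2\Lambda}(\cE(v)+\cL_v(Z))$. If $N/\ell$ is large enough in terms of $\Lambda$, Young's inequality bounds the square root term by $\tau(\cE(v)+\cL_v(Z))+C\ell/N$. Since $\tau\le\frac12$, on $G_j$ we have
\begin{equation}\label{eq:lowertail}
\cL_v(Z)\le2\widehat\cL_v(Z)+2\tau\,\cE(v)+C\ell/N\qquad\text{for all }Z\in\cH .
\end{equation}

\emph{The loss of the best approximation.} Choose $Z^\circ\in\cH$ with $\cD_v(Z^\circ)\le\alpha^2$. It depends on $v$ but not on the new batch. For $\alpha$ small enough in terms of $\Lambda$, Proposition \ref{prop:moments} and Young's inequality give
\begin{equation}\label{eq:best}
\E\,\widehat\cL_v(Z^\circ)=\cL_v(Z^\circ)\le C\alpha^2+C\alpha\big(\sqrt{\cE(v)}+\cE(v)\big)\le\tau\,\cE(v)+C\alpha^2 .
\end{equation}

\emph{The recursion.} On $G_j$, combining \eqref{eq:contract}, \eqref{eq:lowertail} and \eqref{eq:ERM} gives
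\[
\cE(v_{j+1})\le(1-\rho+16\tau)\,\cE(v_j)+16\,\widehat\cL_{v_j}(Z^\circ)+16\gamma+C\ell/N .
\]
Let $\Omega_j=\bigcap_{i<j}G_i$. This event is determined before round $j$, and $\Omega_n$ has probability at least $1-\beta$. Put $e_j=\E[\cE(v_j)\mathbf 1_{\Omega_j}]$. By \eqref{eq:best},
\[
e_{j+1}\le(1-\rho+32\tau)\,e_j+C(\alpha^2+\gamma+\ell/N).
\]
Since $32\tau=\rho/2$, summing the geometric series gives \eqref{eq:oracle}. The last assertion follows from Markov's inequality.
\end{proof}

\subsection{Proof for Section \ref{sec:lower}}\label{app:5}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Throughout, $\kappa$ is fixed and $d$ is large. Put
\[
\lambda=\kappa/2000\ge1,\quad k=\lfloor\tfrac18\sqrt\lambda\log d\rfloor,\quad p=\lfloor d/k\rfloor,\quad r=d^{1/3},\quad R=11\sqrt{\lambda d}.
\]
Note that $\frac1{400}\sqrt\kappa\log d\le k-1$.

\emph{Step 1: the family.} Fix $k$ disjoint blocks of $p$ coordinates. Let $\theta_j$ have entries $\pm p^{-1/2}$ on block $j$ and zeros elsewhere. There are at most $2^d$ choices of $\theta=(\theta_1,\dots,\theta_k)$, and each is an orthonormal system. With $y_0=\sqrt d$, $y_j=\theta_j\cdot x$ and $\chi(s)=\frac12(|s|-r)_+^2$, define
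\[
U(x)=\sum_{j=1}^k\chi(y_j-y_{j-1}),\qquad\Psi(x)=5|x|^2-5R^2 .
\]
The difference map $(y_1,\dots,y_k)\mapsto(y_1,y_2-y_1,\dots,y_k-y_{k-1})$ has norm at most $2$. So $U$ is convex, $\nabla U$ is $4$-Lipschitz, $0\le U\le4|x|^2+d$, and $|\nabla U|\le4|x|+2\sqrt d$. Let $\phi(s)=\int_0^s\min\{s'_+,1\}\,\dd s'$ and
\begin{equation}\label{eq:gtheta}
g_\theta=\lambda\Big(U+R^2\,\phi\big((\Psi-U)/R^2\big)\Big).
\end{equation}
Then $\lambda U\le g_\theta\le\lambda(5|x|^2+d)$, and $g_\theta=\lambda U$ for $|x|\le R$. For $|x|\ge3R$ we have $\Psi-U\ge3R^2$, so that $g_\theta=\lambda(\Psi-R^2/2)$ does not depend on $\theta$ there. Almost everywhere,
\[
\lambda^{-1}\nabla^2g_\theta=(1-\phi')\nabla^2U+\phi'\,\nabla^2\Psi+\phi''\,R^{-2}(\nabla\Psi-\nabla U)^{\otimes2}.
\]
The last term vanishes unless $|x|\le3R$, where $|\nabla\Psi-\nabla U|\le44R$. Hence $0\le\nabla^2g_\theta\le\lambda(10+44^2)I\le\kappa I$.

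\emph{Step 2: the upper bound.} By Lemma \ref{lem:hessian}, $\cH\subset\cG$, and we may take $\alpha=0$. It\^o's formula and $V\ge0$ give $\cE(0)\le2\,\E g_\theta(W_1)\le12\lambda d$. For the stated $n$ and $\beta=1/20$, we have $e^{-\rho n/2}\le d^{-2}$ and $\ell\le d$. The first assertion now follows from Theorem \ref{thm:finite}.

\emph{Step 3: the target is displaced along $\theta_k$.} We claim that
\begin{equation}\label{eq:mass}
\pi_\theta(S_\theta)\ge0.98,\qquad\text{where }S_\theta=\{x:|x|\le R,\ \theta_k\cdot x>r\}.
\end{equation}
Let $\pi^0\propto e^{-\Phi}$ with $\Phi=\lambda U+\frac12|x|^2$. Since $g_\theta\ge\lambda U$, with equality on $S_\theta$, we have $\pi_\theta(S_\theta)\ge\pi^0(S_\theta)$.

Let $x^*$ minimise $\Phi$. Then $|x^*|^2\le2\Phi(0)\le\lambda d$. Strong convexity and integration by parts give
\[
\E_{\pi^0}|x-x^*|^2\le\E_{\pi^0}\big[(x-x^*)\cdot\nabla\Phi\big]=d .
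\]
Thus $\pi^0(|x|>R)\le0.01$. Under $\pi^0$, the vector $y=(y_1,\dots,y_k)$ has potential $\lambda\sum_j\chi(y_j-y_{j-1})+\frac12|y|^2$. The same argument gives $\E_{\pi^0}|y-y^*|^2\le k$ for its minimiser $y^*$.

Let $\bar y$ be the minimiser when $\chi(s)$ is replaced by $s^2/2$. Because $|\chi'(s)-s|\le r$, strong convexity gives $|y^*-\bar y|\le2\lambda r\sqrt k$. The vector $\bar y$ solves $(2+1/\lambda)\bar y_j=\bar y_{j-1}+\bar y_{j+1}$ for $1\le j\le k$, with $\bar y_0=\sqrt d$ and $\bar y_{k+1}=\bar y_k$. Hence
\[
\bar y_j=\sqrt d\;\frac{\cosh\big(\mu(k+\frac12-j)\big)}{\cosh\big(\mu(k+\frac12)\big)},\qquad\text{where }2\cosh\mu=2+1/\lambda,\quad0<\mu\le\lambda^{-1/2}.
\]
It follows that $\bar y_k\ge\sqrt d\,e^{-\mu k}\ge d^{3/8}$, and so $y_k^*\ge2r$ for large $d$. Chebyshev's inequality gives $\pi^0(y_k\le r)\le k/r^2\to0$. This proves \eqref{eq:mass}.

\emph{Step 4: each round reveals one direction.} Draw $\theta$ uniformly, and consider a method with $n\le k-1$ rounds. Regard a sample $X_1^u$ from its output as the only query of round $n+1$. Let $g^{(j)}$ be defined by \eqref{eq:gtheta} with only the first $j$ terms of $U$. It depends only on $\theta_1,\dots,\theta_j$. The functions $g^{(j)}$ and $g_\theta$ have the same value and gradient at $x$ whenever
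\begin{equation}\label{eq:good}
|x|>3R\qquad\text{or}\qquad|\theta_i\cdot x|\le r/2\ \text{ for all }i\ge j .
\end{equation}
Consider a fictitious run, with the same internal randomness, in which round $j$ is answered using $g^{(j)}$. Its queries in round $j$ are independent of $\theta_j,\dots,\theta_k$. For fixed $x$ with $|x|\le3R$, Hoeffding's inequality bounds the probability that $|\theta_i\cdot x|>r/2$ by $2\exp(-r^2p/(72R^2))$. So all queries in all rounds $j\le n+1$ satisfy \eqref{eq:good}, except with probability at most
\[
2k^2e^{\sqrt d}\exp\Big(-\frac{r^2p}{72R^2}\Big).
\]
This tends to zero, since $r^2p/R^2$ is of order $d^{2/3}/\log d$. Outside the exceptional event, the true run and the fictitious run coincide by induction on the rounds, and $X_1^u\notin S_\theta$.

Averaging over $\theta$, we find a $\theta$ for which the probability of $X_1^u\in S_\theta$ is at most $0.008$. By Markov's inequality, with probability at least $0.9$ the returned control satisfies $\PP^u(X_1\in S_\theta)\le0.08$. Together with \eqref{eq:mass}, this gives total variation distance at least $0.9$. Girsanov's theorem and Pinsker's inequality then give $\cE(u)\ge2\KL(\PP^u|\PP^{v^*})\ge4\cdot0.9^2>3$.
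\end{proof}

\end{document}
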